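# The Exact Phase Transition of $\ell_q$ Minimization for Gaussian Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Gaussian equations $\ell_q$ minimization needs in order to find a sparse solution, when the sparsity and the number of equations are proportional to the dimension. We prove a sharp threshold, given by a variational formula of Parisi type, in two settings. The first is the recovery of a given vector for $0<q<1$. The second is the recovery of all sparse vectors for $0<q\le1$, which includes the neighborliness of randomly projected cross-polytopes. For a given vector of small density, the threshold is strictly below the Gaussian width bound, which is exact for convex programs. Recovery is stable under noise above both thresholds. The results concern global minimizers.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with $m<n$, and let $x$ have $k$ nonzero entries. For $0<q\le 1$, consider

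$$\min\{\|z\|_q^q:\ z\in\mathbb R^n,\ Az=Ax\}.\tag{1}$$

Foucart and Lai [9] gave conditions on $A$ for (1) to recover every $k$-sparse vector, and examined them for Gaussian matrices. They also ran experiments with Gaussian and with $\pm1$ nonzero entries. We determine exactly when (1) succeeds in these situations.

Throughout, $A$ has independent $N(0,1)$ entries and

$$m/n\to\delta\in(0,1),\qquad k/n\to\rho\in(0,1).$$

"With high probability" (w.h.p.) means with probability tending to one. For one vector and $q=1$ the answer is known.

**Theorem 1.1 ([Donoho'06] [8], [Amelunxen, Lotz, McCoy and Tropp'14] [2])** *For $q=1$, the recovery of a given $k$-sparse vector has a sharp threshold at $\delta=\min_{t\ge0}\{\rho(1+t^2)+(1-\rho)E(|g|-t)_+^2\}$, where $g\sim N(0,1)$.*

Without convexity, the standard tool is the following inequality.

**Theorem 1.2 ([Gordon'88] [12])** *For a closed subset $K$ of the unit sphere and standard Gaussian vectors $g_m\in\mathbb R^m$, $g_n\in\mathbb R^n$,*
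$$E\min_{v\in K}\|Av\|_2\ge E\|g_m\|_2-E\max_{v\in K}g_n\cdot v .$$

Bounds for $q<1$ were obtained by Chartrand and Staneva [5], Wang, Xu and Tang [21], and Stojnic [19]. Replica and message passing predictions for nonconvex penalties appear in [4, 14, 15, 22], and Stojnic [20] proposed a hierarchy of formulas for general random min–max problems. Uniform recovery leads to a nonconvex cone even for $q=1$, and Donoho's neighborliness curve [8] is a one-sided bound. To our knowledge, the exact thresholds have not been established in these cases.

We need some notation. Let $\mathcal U$ be the set of nondecreasing right-continuous functions $\zeta:[0,1)\to[0,\infty)$ with finitely many values, and write $Z(t)=\int_0^t\zeta$. Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$ on an arbitrary probability space. For a square integrable random variable $V$, put

$$J_\zeta(V)=E[VB_1]-\frac12\int_0^1\zeta(t)\,E\operatorname{Var}(V\mid\mathcal F_t)\,dt .$$

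We use two notions of *admissibility*.

- **(I)** Given a law $\mu$, $V$ is admissible if $E[|X|^q-|X+V|^q]\ge0$, where $X$ is $\mathcal F_0$-measurable with law $\mu$.
- **(II)** Given $\rho$, $V$ is admissible if some event of probability at most $\rho$ carries at least half of $E|V|^q$.

In either case, let $W(\zeta,r)$ be the supremum of $J_\zeta(V)$ over all probability spaces and all admissible $V$ with $EV^2\le r$. Define

$$\delta^*=\sup_{r>0}\ \inf_{\zeta\in\mathcal U}\ \sup_{a>0}\ \frac{2W(\zeta,r)-ar}{\int_0^1 (a+Z(t))^{-1}dt}.\tag{2}$$

Our main results are the following.

**Theorem 1.3** *Fix $0<q<1$. Let $x\in\mathbb R^n$ be deterministic with $k$ nonzero entries. Suppose that the empirical law of its entries converges weakly to $\mu$, where $\mu(\{0\})=1-\rho$. Define $\delta^*$ by (2) and (I). If $\delta>\delta^*$, then w.h.p. $x$ is the unique solution of (1). If $\delta<\delta^*$, then w.h.p. $x$ is not a solution of (1).*

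**Theorem 1.4** *Fix $0<q\le1$ and define $\delta^*$ by (2) and (II). If $\delta>\delta^*$, then w.h.p. every $k$-sparse $x$ is the unique solution of (1). If $\delta<\delta^*$, then w.h.p. some $k$-sparse $x$ is not a solution of (1).*

For $q=1$, Theorem 1.4 gives the threshold for the central $k$-neighborliness of the image of the $\ell_1$ ball under $A$ (cf. [8]).

Restricting (2) to $\zeta=0$ gives the Gaussian width bound $\delta_G=\sup_r W(0,r)^2/r$. This bound is exact for convex programs [2], but in general not here.

**Theorem 1.5** *In the setting of Theorem 1.3, if $\rho<\delta_G<1$, then $\delta^*<\delta_G$. For any fixed law of the nonzero entries, the hypothesis holds for all sufficiently small $\rho$.*

We do not evaluate (2) in closed form, and we make no claim about algorithms for solving (1).

The proof uses Guerra's interpolation [13] in the Poisson form of [10], the cavity scheme of Aizenman, Sims and Starr [1], Panchenko's ultrametricity theorem [17], and the control representation of Auffinger and Chen [3]. The underlying model is a perceptron in the sense of Gardner [11], with a quadratic energy. Rigorous results for related nonconvex spin glasses are in [6, 16], and we claim no priority for special cases of Theorem 2.1 below, such as Ising spins. Our upper and lower bounds match because each equation contributes the negative of a Crisanti–Sommers entropy [7], which satisfies the elementary inequality (9).

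Section 2 deduces the main results from a free energy theorem, which is proved in Section 3. Section 4 treats noisy measurements.

## 2 Proof of Main Results

Define

$$S(\zeta,r,\delta)=\frac12\min_{a>0}\Big\{ar+\delta\int_0^1\frac{dt}{a+Z(t)}\Big\}.$$

The expression in braces is convex in $a$ and tends to infinity at $0$ and at $\infty$, so the minimum is attained. By (2):

- if $\delta>\delta^*$, then for every $r$ some $\zeta$ satisfies $W(\zeta,r)<S(\zeta,r,\delta)$;
- if $\delta<\delta^*$, then for some $r$ every $\zeta$ satisfies $W(\zeta,r)\ge S(\zeta,r,\delta)$.

For a random vector $V\in\mathbb R^d$, define $J_\zeta(V)$ with a $d$-dimensional Brownian motion, by summing over the coordinates. If $E\|V\|_2^2$ and $E\|V'\|_2^2$ are at most $dr$, then Cauchy–Schwarz gives

$$|J_\zeta(V)-J_\zeta(V')|\le\sqrt d\,(1+\sqrt r\max\zeta)\,(E\|V-V'\|_2^2)^{1/2}.\tag{3}$$

For $\mathcal V\subset\mathbb R^d$, let $w_\zeta(\mathcal V)=d^{-1}\sup J_\zeta(V)$, the supremum being over $\mathcal V$-valued $V$. For a finite subset $\mathcal V$ of the sphere of radius $\sqrt{nr}$ in $\mathbb R^n$, put

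$$F(\mathcal V)=\frac1n\log\sum_{v\in\mathcal V}\exp\Big(-\frac{\beta}{2n}\|Av\|_2^2\Big).$$

**Theorem 2.1** *Fix $r,\beta,\delta>0$ and let $m/n\to\delta$. Then $\operatorname{Var}F(\mathcal V)=O(1/n)$, and the following hold.*

*(a) Fix $\zeta\in\mathcal U$ and $\lambda>\max\zeta$. For any sequence of nonempty sets $\mathcal V$ as above,*
$$EF(\mathcal V)\le\frac{\log|\mathcal V|}n+\lambda\big(w_\zeta(\mathcal V)-S(\zeta,r,\delta)\big)+\frac{\lambda^2}{2\beta}+o(1).$$

*(b) Fix a nonempty finite subset $\Sigma$ of the sphere of radius $\sqrt{Mr}$ in $\mathbb R^M$, where $\delta M$ is an integer. For $n=NM$ and $m=\delta n$,*
$$\liminf_{N\to\infty}EF(\Sigma^N)\ge\inf\Big\{\lambda\big(w_\zeta(\Sigma)-S(\zeta,r,\delta)\big)+\frac{\lambda^2}{2\beta}:\ \zeta\in\mathcal U,\ \max\zeta<\lambda\le\beta\sqrt{\delta r}\Big\}.$$

We also use the standard singular value bound. For an $m\times l$ Gaussian matrix with $l\le m$, all singular values lie in $[\sqrt m-\sqrt l-t,\sqrt m+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|A\|\le3\sqrt n$ w.h.p.

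**Proof of Theorems 1.3 and 1.4.** For a mark $s\in\{0,1\}$, let

$$\varphi(x,v,s)=|x|^q-|x+v|^q\ \text{ in case (I)},\qquad \varphi(x,v,s)=(2s-1)|v|^q\ \text{ in case (II)}.$$

The marks are irrelevant in case (I). In case (II) the first argument is irrelevant, and we take it to be zero. Admissibility means that $E\varphi(X,V,s)\ge0$ for some random mark with $Es\le\rho$. We have $\varphi(x,0,s)=0$ and

$$\begin{aligned}|\varphi(x,v,s)-\varphi(x,v',s)|&\le|v-v'|^q,\\ |\varphi(x,v,s)-\varphi(x',v,s)|&\le2\min(|x-x'|^q,|v|^q).\end{aligned}\tag{4}$$

Define the *gain* of $v\in\mathbb R^n$ by $G(v)=\max\sum_i\varphi(x_i,v_i,s_i)$, where the maximum is over marks with $\sum s_i\le k$. Call $v$ *bad* if $G(v)\ge0$. Recovery succeeds if $\ker A$ contains no nonzero bad vector, and it fails if $\ker A$ contains a vector with $G(v)>0$. This is immediate in case (I), and it is the null space property in case (II).

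Two probability spaces can be *mixed* by choosing between them with an $\mathcal F_0$-measurable coin. The quantities $J_\zeta(V)$, $EV^2$, $Es$ and $E\varphi$ are affine under mixing. Hence $W(\zeta,\cdot)$ is concave, and therefore continuous on $(0,\infty)$.

For each $r>0$ there is an $\mathcal F_0$-measurable pair $(V_0,s_0)$ with

$$J_\zeta(V_0)=0,\qquad EV_0^2\le r/2,\qquad Es_0\le\rho/2,\qquad E\varphi(X,V_0,s_0)>0.\tag{5}$$

In case (I), take a small negative multiple of $\operatorname{sign}(X)\min(|X|,1)$. In case (II), take a small multiple of a mark with mean $\rho/2$.

**Step 1: Bad vectors of a given length.** Suppose that $W(\zeta,r)<S(\zeta,r,\delta)$ for some $\zeta$. We claim that, for some $\epsilon>0$, w.h.p. every bad $v$ with $|\,\|v\|_2/\sqrt n-\sqrt r\,|\le\epsilon$ satisfies $\|Av\|_2\ge\epsilon n$.

Take an $\epsilon\sqrt n$-net of the sphere of radius $\sqrt{nr}$ with at most $(3\sqrt r/\epsilon)^n$ points. Let $\mathcal V$ consist of the net points within $2\epsilon\sqrt n$ of such a bad vector. We may assume $\mathcal V\ne\emptyset$.

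Given a $\mathcal V$-valued $V$, choose such a bad vector $V'$, with its marks, as a function of $V$. Reveal at time zero an independent uniform index $I$. Reveal also a variable $X$ of law $\mu$, coupled so that $X-x_I\to0$ in probability. With the Brownian motion $B_I$, we have

$$J_\zeta(V'_I)=J_\zeta(V')/n,\qquad E(V'_I)^2\le(\sqrt r+\epsilon)^2,\qquad Es_I\le\rho+o(1).$$

By (4) and Hölder's inequality, $E\varphi(X,V'_I,s_I)\ge-o(1)$, uniformly in $V$. Mixing in $V_0$ with weight $o(1)$ makes the pair admissible. Thus (3) gives

$$w_\zeta(\mathcal V)\le W\big(\zeta,(\sqrt r+\epsilon)^2\big)+O(\epsilon)+o(1)\le S(\zeta,r,\delta)-c+o(1),$$

where $c>0$ does not depend on the small number $\epsilon$.

Apply Theorem 2.1(a) with $\lambda=1/\epsilon$ and $\beta=1/\epsilon^2$. It shows that w.h.p.

$$F(\mathcal V)\le\log(3\sqrt r/\epsilon)-c/\epsilon+1 .$$

A vector violating the claim would give $v'\in\mathcal V$ with $\|Av'\|_2\le7\epsilon n$, and then $F(\mathcal V)\ge-49/2$. This is impossible for small $\epsilon$, which proves the claim.

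**Step 2: Recovery above the threshold.** Let $\delta>\delta^*$. We prove that for some $c>0$, w.h.p.

$$\|Av\|_2\ge c\sqrt n\,\|v\|_2\quad\text{for every bad }v.\tag{6}$$

Write $u=\|v\|_2/\sqrt n$. By Step 1 and a finite cover, (6) holds for $u$ in any given compact subset of $(0,\infty)$. Case (II) follows by homogeneity. From now on in this step we consider case (I).

Let $f_b$ be the fraction of indices with $|x_i|\in(0,b)\cup(1/b,\infty)$. The assumptions on $x$ give $\lim_{b\to0}\limsup_n f_b=0$.

We first check that $\delta^*\ge\rho$. Otherwise, take matrices whose ratio $m/n$ tends to a point of $(\delta^*,\rho)$. Let $v$ be a vertex of the polytope

$$\{v\in\ker A:\ |v_i|\le\min(|x_i|,1)\text{ for all } i\}.$$

At least $k-m$ coordinates in the support of $x$ attain their bounds, so $u$ lies in a fixed compact subset of $(0,1]$. By concavity of $t^q$, one of $\pm v$ is bad. This contradicts Step 1.

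Hence $\delta>\rho$. By a union bound, there is $\kappa\in(0,1)$ such that w.h.p. $\sigma_{\min}(A_\Omega)\ge\kappa\sqrt n$ for all $\Omega\supset\operatorname{supp}x$ with $|\Omega|\le k+\kappa n$.

Suppose that $v\neq0$ and $\|Av\|_2\le\frac\kappa2\sqrt n\|v\|_2$. Form $\Omega$ from the support of $x$ and the $\lfloor\kappa n\rfloor$ largest other entries of $v$. Then

$$\kappa\|v_\Omega\|_2\le\tfrac\kappa2\|v\|_2+3\|v_{\Omega^c}\|_2,$$

so $\|v_{\Omega^c}\|_2\ge\kappa\|v\|_2/8$. Each of those $\lfloor\kappa n\rfloor$ entries therefore has modulus at least $\kappa u/8$, and

$$\sum_{x_i=0}|v_i|^q\ge c_1nu^q$$

for a constant $c_1>0$. On the support, $|x_i|^q-|x_i+v_i|^q\le\min(|v_i|^q,|x_i|^{q-1}|v_i|,|x_i|^q)$. If $v$ is bad, it follows that

$$c_1u^q\le f_b^{1-q/2}u^q+\min(b^{q-1}u,\,b^{-q}).$$

Choose $b$ so that $f_b^{1-q/2}\le c_1/2$ for large $n$. Since $q<1$, this confines $u$ to a compact subset of $(0,\infty)$, and (6) follows.

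**Step 3: Blocks of positive gain.** Let $\delta<\delta_1<\delta_2<\delta^*$ with $\delta_1$ rational. Choose $r$ such that $W(\zeta,r)\ge S(\zeta,r,\delta_2)$ for all $\zeta$. Put $\gamma=\sqrt{\delta_1/\delta_2}$. Replacing $a$ by $\gamma a$ shows that $S(\zeta,r,\delta_1)\le\gamma S(\zeta,r,\delta_2)$.

Mix in $V_0$ with weight $1-\gamma$. By (5), there is $\eta>0$ such that for every $\zeta$,

$$\sup\{J_\zeta(V):\ E\varphi\ge\eta,\ EV^2\le r-\eta,\ Es\le\rho-\eta\}\ge S(\zeta,r,\delta_1).\tag{7}$$

Let $\bar x_i$ be the quantile of $\mu$ at $(i-\frac12)/M$. Let $\mathcal B_M$ consist of the vectors $\sigma\in\mathbb R^M$ with $\|\sigma\|_2^2=Mr$ that have marks satisfying

$$\sum_is_i\le(\rho-\eta/2)M,\qquad\sum_i\varphi(\bar x_i,\sigma_i,s_i)\ge\eta M/2 .$$

We claim that for each fixed $\Lambda$,

$$\liminf_{M\to\infty}\ \inf_{\max\zeta\le\Lambda}\big[w_\zeta(\mathcal B_M)-S(\zeta,r,\delta_1)\big]\ge0.\tag{8}$$

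Take a pair $(V,s)$ allowed in (7), and clip $V$ to $[-K,K]$. Clipping increases neither $EV^2$ nor the conditional variances. It changes $E\varphi$ by at most $rK^{q-2}$, and $E[VB_1]$ by at most $\sqrt r(3r/K^2)^{1/4}$. At an arbitrarily small cost in $J_\zeta$, we may thus assume $|V|\le K$ and $E\varphi\ge3\eta/4$, with $K$ independent of $V$ and $\zeta$.

Write $X$ as the quantile of an $\mathcal F_0$-measurable uniform variable $U$. Take $M$ independent copies of the space, with the $i$-th conditioned on $U\in[\frac{i-1}M,\frac iM)$. Then $J_\zeta(V_1,\dots,V_M)=MJ_\zeta(V)$. By (4) and Chebyshev's inequality, the averages of $V_i^2$, $s_i$ and $\varphi(\bar x_i,V_i,s_i)$ approach $EV^2$, $Es$ and $E\varphi$ in probability, uniformly in $V$.

Replace the last coordinate by $(Mr-\sum_{i<M}V_i^2)^{1/2}$. This changes the gain by $O(M^{q/2})$, so with probability $1-o(1)$ we obtain a point of $\mathcal B_M$. On the remaining event, use any fixed point of $\mathcal B_M$. The resulting vector is within $o(\sqrt M)$, in $L^2$, of

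$$\big(V_1,\dots,V_{M-1},\sqrt{M(r-EV^2)}\big).$$

The value of $J_\zeta$ at this vector is $MJ_\zeta(V)+O(1)$. Now (3) and (7) give (8).

**Step 4: Failure below the threshold.** Fix $\beta\ge2$ and put $\Lambda=\beta\sqrt{\delta_1r}$. Take $M$ large, with $\delta_1M$ an integer, so that the infimum in (8) is at least $-1/\Lambda$. Let $\Sigma\subset\mathcal B_M$ be a $\beta^{-2}\sqrt M$-net of $\mathcal B_M$ with $|\Sigma|\le(1+2\sqrt r\beta^2)^M$.

By (3), the infimum in Theorem 2.1(b), taken at $\delta_1$, is at least

$$-1-\Lambda(1+\sqrt r\Lambda)\beta^{-2}\ge-C.$$

Here and below, constants do not depend on $\beta$ or $M$.

Put $N=\lfloor n/M\rfloor$. Our matrix has fewer than $\delta_1NM$ rows. Bounding the sum in $F(\Sigma^N)$ by $|\Sigma|^N$ times its largest term, we find w.h.p. a vector $v\in\Sigma^N$, padded with zeros, such that

$$\|Av\|_2^2\le Cn^2\,\frac{\log\beta}\beta .$$

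We may order the coordinates in advance so that $|x_i-\bar x_{i\bmod M}|\le\epsilon_M$ for all but $\epsilon_Mn$ indices when $n$ is large, where $\epsilon_M\to0$ as $M\to\infty$. If $M$ is large enough, (4) and Hölder's inequality then give $G(v)\ge\eta n/3$.

Let $v'$ be the orthogonal projection of $v$ onto $\ker A$. Since $\delta<1$, w.h.p. $\|v-v'\|_2^2\le Cn(\log\beta)/\beta$. By (4),

$$G(v')\ge\eta n/3-n\,(C\log\beta/\beta)^{q/2}.$$

This is positive for large $\beta$, which completes the proof. ∎

**Proof of Theorem 1.5.** Suppose that $\delta^*=\delta_G\in(\rho,1)$, and let $\delta\uparrow\delta_G$. By Theorem 1.3, w.h.p. $\ker A$ contains a nonzero bad vector. The argument of Step 2, applied to the first $\lfloor n(\rho+\delta_G)/2\rfloor$ rows, confines its normalized length to a compact interval independent of $\delta$. By Step 1 and a finite cover, some $r_\delta$ in a fixed compact subset of $(0,\infty)$ satisfies $W(\zeta,r_\delta)\ge S(\zeta,r_\delta,\delta)$ for all $\zeta$. A limit point $r$ satisfies

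$$W(\zeta,r)\ge S(\zeta,r,\delta_G)\quad\text{for all }\zeta.$$

By the definition of $\delta_G$, equality holds at $\zeta=0$.

By mixing and (5), Lagrange duality gives $b,\gamma\ge0$ such that

$$W(0,r)=br+E\sup_v\{B_1v-bv^2+\gamma(|X|^q-|X+v|^q)\}.$$

Finiteness forces $b>0$. Also $\gamma>0$, since otherwise $W(0,r)\ge\sqrt r$ and $\delta_G=1$. The maximizer $V^*$ is almost surely unique. The variable $X+V^*$ is a nondecreasing function of $B_1+2bX$, and because $q<1$ this function jumps away from zero at some point.

Let $t\ge1/2$ and restrict $X$ to a bounded set of positive probability. With probability at least $c\sqrt{1-t}$, the variable $B_t+2bX$ is within $\sqrt{1-t}$ of the jump. On this event, both sides of the jump have conditional probability bounded below. So $V^*$, clipped at a large fixed level, has mean conditional variance at least $c'\sqrt{1-t}$ at time $t$.

Fix $\epsilon<1/2$, put $\zeta_\kappa=\kappa1_{[1-\epsilon,1)}$, and let $\kappa\to0$. Choose $V_\kappa$ attaining $W(\zeta_\kappa,r)$ to within $\kappa^2$. Then $E[V_\kappa B_1]\to W(0,r)$, so the duality formula gives $V_\kappa-V^*\to0$ in probability. Clipping does not increase conditional variances. Therefore

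$$W(\zeta_\kappa,r)\le W(0,r)-c''\kappa\epsilon^{3/2}+o(\kappa).$$

On the other hand, $1/(a+Z)\ge1/a-Z/a^2$, and the minimizing $a$ in $S$ tends to $\sqrt{\delta_G/r}$. Hence

$$S(\zeta_\kappa,r,\delta_G)\ge S(0,r,\delta_G)-C\kappa\epsilon^2.$$

For small $\epsilon$, these two estimates contradict $W\ge S$.

It remains to check the hypothesis for small $\rho$. If $\delta_G=1$, there are admissible $V$ with $V/\sqrt r$ arbitrarily close to $B_1$ in $L^2$. Admissibility implies $E|V|^q1_{X=0}\le E|V|^q1_{X\ne0}$, so $\rho\ge1/2$.

For the lower bound, fix $K$ with $P(0<|X|\le K)>0$. Take $V=-X1_{|X|\le K}+1_{X=0,\,B_1>t}$, with $t$ chosen so that $E\varphi=0$. Then $t\sim\sqrt{2\log(1/\rho)}$, $E[VB_1]\ge c\rho t$ and $EV^2=O(\rho)$. Thus $\delta_G\ge c\rho\log(1/\rho)>\rho$ for small $\rho$. ∎

## 3 The Free Energy of Random Linear Equations

We now prove Theorem 2.1. Write $z=Av/\sqrt n$, and let $\langle\cdot\rangle$ denote a Gibbs average. For independent samples $v^1,v^2$ from the Gibbs measure, the overlap is $R=v^1\cdot v^2/n$. We recall three standard facts.

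**(F1) Ruelle cascades** ([17, Chapters 2 and 4], [18]). Let $\xi:[0,T)\to[0,1)$ be a nondecreasing step function. Its cascade consists of random probability weights $\pi_\alpha$ and, independently, centered Gaussian vectors $h_\alpha\in\mathbb R^d$. Their coordinates are independent processes with covariance $\tau(\alpha,\alpha')\in[0,T]$, where $\tau(\alpha,\alpha)=T$.

Let $f$ be Lipschitz or a negative quadratic. Let $\Phi_f$ be the solution, given by the Cole–Hopf transform, of

$$\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12\xi(t)|\nabla\Phi|^2=0,\qquad\Phi(T,\cdot)=f .$$

Then $E\log\sum_\alpha\pi_\alpha e^{f(h_\alpha)}=\Phi_f(0,0)$. This expectation is additive over functions of independent fields on the same cascade. Given the Gaussian component common to all $\alpha$, the variance of the logarithm is bounded in terms of $\xi$ alone.

Sample $\alpha^1,\alpha^2$ with weights proportional to $\pi_\alpha e^{f(h_\alpha)}$. Then $P(\tau\le t)=\xi(t)$ for $t<T$. Given $\tau=t$, the two fields have the law of the endpoints of two solutions of

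$$dY=\xi\nabla\Phi_f\,dt+dB,\qquad Y_0=0,$$

which coincide until time $t$ and evolve independently afterwards.

**(F2) Perturbation and ultrametricity** ([17, Chapters 2 and 3]). To a random Hamiltonian on $\mathcal V$, add

$$n^{1/3}\sum_{p\ge1}2^{-p}u_pg_p(v).$$

Here the $g_p$ are independent centered Gaussian processes with covariances $(R/r)^p$, and the $u_p$ are independent and uniform on $[1,2]$. This changes the expected log partition function by $o(n)$.

Suppose that the log partition function has variance $O(n)$, uniformly over fixed $u_p\in[0,3]$. Then the Ghirlanda–Guerra identities hold asymptotically, on average over $u$. Given uniformly bounded functions $a_n(u)$, we can choose $u_n$ so that these identities hold, for finitely many such systems at once, and $a_n(u_n)\le E_ua_n+o(1)$.

Along a subsequence, the overlap array then converges in law, and its limit is nonnegative. Let $\chi$ be the limiting distribution function of $R$. The limit array is also the limit of the arrays $\tau$ of cascades with $T=r$ and step functions $\chi_K\to\chi$ in $L^1$.

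**(F3) Continuity.** Suppose that Gibbs measures carry conditionally centered Gaussian fields, that their maximal variances are tight, and that their covariance arrays converge in law. Then Gibbs averages of continuous functions of at most exponential growth converge jointly in law, and the limit depends only on the limit array. For bounded functions this follows from their mixed moments, and the general case follows by truncation.

**Proof of Theorem 2.1.**

**Step 1: Preliminary identities.** Adding a row changes the log partition function by $\log\langle e^{-\beta y^2/2}\rangle$, where $y$ is a new Gaussian field with covariance $R$. By Jensen's inequality this lies between $-\beta\langle y^2\rangle/2$ and $0$, so it is bounded in $L^2$. The Efron–Stein inequality gives $\operatorname{Var}F=O(1/n)$.

For a distribution function $\chi$ on $[0,r]$, set

$$D(s)=\frac1\beta+\int_s^r\chi,\qquad \Pi(s)=\int_0^s\frac{dt}{D(t)^2},$$

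and let $\Pi(s)=0$ for $s<0$. Both depend continuously on $\chi\in L^1$, uniformly in $s$.

For a cascade with $\xi=\chi$, $T=r$ and $f(y)=-\beta y^2/2$, direct substitution gives

$$\Phi_f(s,y)=-\frac{y^2}{2D(s)}-\frac12\int_s^r\frac{dt}{D(t)},\qquad d\Big(\frac{Y_s}{D(s)}\Big)=\frac{dB_s}{D(s)}.$$

Thus one row contributes $-\frac12\int_0^r ds/D$. Moreover,

$$E[\beta^2Y_r^1Y_r^2\mid\tau]=\Pi(\tau),\qquad E[\beta^2Y_r^2]=\Pi(r).$$

Next, let $f(h)=\max_{v\in\mathcal V}h\cdot v$, where $\mathcal V$ lies on the sphere of radius $\sqrt{dr}$ in $\mathbb R^d$. For a bounded adapted process $b$, put $Y_t=B_t+\int_0^t\xi b$. Itô's formula gives

$$\Phi_f(0,0)=Ef(Y_T)-\frac12E\int_0^T\xi|b|^2+\frac12E\int_0^T\xi\,|b-\nabla\Phi_f(t,Y_t)|^2 .$$

The last term vanishes for the feedback control $b=\nabla\Phi_f$. So $\Phi_f(0,0)$ is the supremum of $E[V\cdot Y_T]-\frac12E\int\xi|b|^2$ over $b$ and $\mathcal V$-valued $V$. For a fixed $V$, the best control is $b_t=E[V\mid\mathcal F_t]$.

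Write $\Xi(t)=\int_0^t\xi$, $\lambda=\sqrt T$ and $\zeta(t)=\lambda\xi(Tt)$. Brownian scaling yields

$$\frac{\Phi_f(0,0)}d=\frac r2\,\Xi(T)+\lambda w_\zeta(\mathcal V),\qquad 2\lambda S(\zeta,r,\delta)=\min_{a>0}\Big\{ar+\delta\int_0^T\frac{dt}{a+\Xi(t)}\Big\}.$$

Replacing $f$ by $\log\sum_ve^{h\cdot v}$ increases $\Phi_f$ by an amount between $0$ and $\log|\mathcal V|$.

**Step 2: The key inequality.** Let $\tau\in[0,T]$ and $R\in[0,r]$ have distribution functions $\xi$ and $\chi$, with an arbitrary joint law. We claim that

$$Tr-E[\tau R]+\delta\int_0^r\frac{ds}{D(s)}\ \ge\ r\,\Xi(T)+2\lambda S(\zeta,r,\delta)-\frac T\beta.\tag{9}$$

Let $a$ attain the last minimum in Step 1, and put $e=a+\Xi$. Stationarity gives $\delta\int_0^Te^{-2}=r$. Hence $s(t)=\delta\int_0^te^{-2}$ maps $[0,T]$ increasingly onto $[0,r]$. Splitting the inner integral at $s(t)$, we obtain

$$Tr-E[\tau R]=\int_0^T\!\!\int_0^rP(\tau\le t\text{ or }R\le s)\,ds\,dt\ \ge\ \int_0^T\Big[\xi(t)s(t)+D(s(t))-\frac1\beta\Big]dt .$$

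Integration by parts gives $\int_0^T\xi s=r\,e(T)-\delta\int_0^Te^{-1}$. A change of variables gives

$$\delta\int_0^r\frac{ds}{D(s)}=\int_0^T\frac{\delta^2\,dt}{e(t)^2D(s(t))}.$$

Since $D+\delta^2/(e^2D)\ge2\delta/e$, the left side of (9) is at least $r\,e(T)+\delta\int_0^Te^{-1}-T/\beta$. This equals the right side.

**Step 3: The upper bound.** Put $T=\lambda^2$ and $\xi(t)=\zeta(t/T)/\lambda$, and take the cascade of $\xi$ in $\mathbb R^n$. Let rows arrive according to a Poisson process $\nu_t$ of rate $m$. For $0\le t\le1$, define

$$L_t=\log\sum_{\alpha,v}\pi_\alpha\exp\Big(\sqrt{1-t}\,h_\alpha\cdot v-\frac\beta2\sum_{j\le\nu_t}z_j^2\Big),$$

with the perturbation of (F2) included in the exponent. Differentiating the Poisson law and integrating by parts in the Gaussian fields, we get

$$\frac1n\frac d{dt}EL_t=\frac mnE\log\langle e^{-\beta y^2/2}\rangle_t-\frac12\big(Tr-E\langle\tau R\rangle_t\big).\tag{10}$$

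The right side is uniformly bounded.

We have $\operatorname{Var}L_t=O(n)$. Indeed, condition on the rows, on $\nu_t$, on the perturbation and on the common component of the $h_\alpha$. The conditional variance is $O(1)$ by (F1). The conditional mean has variance $O(n)$, by the one-row bound and the Poisson and Gaussian Poincaré inequalities.

Fix $t$. Apply (F2) to the marginal law of $v$, with $a_n$ equal to the negative of (10). By (F1), $\tau$ has distribution function $\xi$. By (F3) and Step 1, the first term of (10) tends along a subsequence to $-\frac\delta2\int_0^r ds/D$. Therefore (9) gives

$$\limsup_n\frac1nE_u\frac d{dt}EL_t\le-\frac r2\Xi(T)-\lambda S(\zeta,r,\delta)+\frac{\lambda^2}{2\beta}.$$

Integrate over $t$ using Fatou's lemma. By the one-row bound, $EL_1=nEF(\mathcal V)+o(n)$. By Step 1,

$$EL_0\le\log|\mathcal V|+n\big[\tfrac r2\Xi(T)+\lambda w_\zeta(\mathcal V)\big]+o(n).$$

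This proves (a).

**Step 4: Adding one block.** Let $L_N$ be the perturbed log partition function of $\Sigma^N$. Passing to $N+1$ adds a block $\sigma\in\Sigma$, an $m\times M$ Gaussian matrix $A'$, and $\delta M$ new rows. With $n'=n+M$,

$$\frac{\|Av+A'\sigma\|_2^2}{n'}=\|z\|_2^2-\frac M{n'}\|z\|_2^2+\frac{2\sqrt n}{n'}\,z\cdot A'\sigma+\frac{\|A'\sigma\|_2^2}{n'}.$$

The last term tends to $\delta Mr$ in $L^1$, uniformly in $\sigma$. The covariances of the old and new perturbations differ by $O(n^{-1/3})$, so Gaussian interpolation lets us keep the old one at a cost of $o(1)$.

Put $Q_{12}=\beta^2z^1\cdot z^2/n$ and $Q_{11}=\beta^2\|z\|_2^2/n$. Then $EL_{N+1}-EL_N=a_N(u)+o(1)$, where

$$a_N(u)=E\log\Big\langle\sum_{\sigma\in\Sigma}\exp\Big(h(v)\cdot\sigma+\frac{Mn}{2\beta n'}Q_{11}-\frac\beta2\sum_{j\le\delta M}y_j(v,\sigma)^2\Big)\Big\rangle-\frac{\beta\delta Mr}2 .$$

Given the old system, the coordinates of $h$ and the $y_j$ are independent Gaussian fields, with covariances $(n/n')^2Q_{12}$ and $R+O(1/n)$ respectively.

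The logarithm is bounded in $L^2$. For its negative part, use Jensen's inequality. For its positive part, note that its argument has conditional mean at most $\exp(C+C\|A\|^2/n)$.

By telescoping,

$$\liminf_N EF(\Sigma^N)\ge\liminf_NE_ua_N/M .$$

Choose $u_N$ by (F2) for both the systems with $m$ and with $m-2$ rows. Pass to a subsequence that realizes the right side and along which both overlap arrays converge. Let $\chi$ belong to the system with $m-2$ rows.

**Step 5: Identifying $Q$.** The system with $m$ rows is obtained from the smaller one by the tilt $e^{-\beta(z_1^2+z_2^2)/2}$. By (F1) and (F3), this tilt leaves the limiting law of $R$ unchanged. So both systems have the same limit array.

Tilting by a decreasing function of $|z_j|$ decreases the even moments of $z_j$. Hence all moments $E\langle z_j^{2l}\rangle$ are bounded. By exchangeability of the rows,

$$E\big\langle(Q_{12}/\delta-\Pi(R))^2\big\rangle=E\Big\langle\prod_{j=1}^2\big(\beta^2z_j^1z_j^2-\Pi(R)\big)\Big\rangle+O(1/m).$$

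By (F3) and the moment bounds, the right side has the same limit as the corresponding quantity for the cascades $\chi_K$, tilted by two rows. In those cascades the two rows are independent given $\tau$, by (F1). By Step 1, each factor has conditional mean $\Pi_K(\tau)-\Pi(\tau)$, where $\Pi_K$ is defined from $\chi_K$. This tends to zero uniformly.

We conclude that $Q_{12}-\delta\Pi(R)\to0$ in $L^2$. The same computation with one sample gives $Q_{11}\to\delta\Pi(r)$.

**Step 6: The lower bound.** By Step 5 and (F3), the limit of $a_N$ may be computed on the cascades $\chi_K$, where $h$ has covariance $\delta\Pi_K(\tau)$. We drop the index $K$. The field $h$ is then the cascade field with

$$T=\delta\Pi(r)\le\delta\beta^2r,\qquad\xi=\chi\circ(\delta\Pi)^{-1}.$$

By additivity in (F1) and by Step 1, the cascade value of $a_N/M$ is at least

$$\frac r2\Xi(T)+\lambda w_\zeta(\Sigma)+\frac T{2\beta}-\frac{\beta\delta r}2-\frac\delta2\int_0^r\frac{ds}{D(s)}.\tag{11}$$

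Take $a=\delta/D(0)$. Since $D'=-\chi$, we have $a+\Xi(t)=\delta/D(s)$ at $t=\delta\Pi(s)$. Hence $\delta\int_0^T(a+\Xi)^{-2}=r$, so this $a$ attains the minimum in Step 1. Also $a+\Xi(T)=\beta\delta$. Therefore

$$r\,\Xi(T)+2\lambda S(\zeta,r,\delta)=\beta\delta r+\delta\int_0^r\frac{ds}{D(s)}.$$

So (11) equals $\lambda(w_\zeta(\Sigma)-S(\zeta,r,\delta))+\lambda^2/(2\beta)$, with $\max\zeta<\lambda\le\beta\sqrt{\delta r}$. This proves (b). ∎

## 4 Recovery From Imperfect Data

Suppose that $y=Ax+e$ with $\|e\|_2\le\theta$, and consider

$$\min\{\|z\|_q^q:\ \|Az-y\|_2\le\theta\}.\tag{12}$$

Stable recovery has the same threshold as exact recovery.

**Theorem 4.1** *In the setting of Theorem 1.3, let $\delta>\delta^*$. There is a constant $C$ such that w.h.p., for all $\theta\ge0$ and all $e$ with $\|e\|_2\le\theta$, every solution $\hat x$ of (12) satisfies*
$$\|\hat x-x\|_2\le C\theta/\sqrt n .$$
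*In the setting of Theorem 1.4 with $\delta>\delta^*$, the same holds simultaneously for all $k$-sparse $x$. For $\delta<\delta^*$, the corresponding statement fails w.h.p.*

**Proof.** The vector $x$ is feasible for (12), so $\|\hat x\|_q\le\|x\|_q$. Hence $v=\hat x-x$ is bad. This is immediate in case (I), and it follows from the $q$-triangle inequality in case (II). Since $\|Av\|_2\le2\theta$, the estimate follows from (6). Below the threshold, take $\theta=0$. ∎
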